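\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bP}{\mathbf P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\hf}{\frac12}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Order-reduced Mead--Marcus cantilevers on fine meshes:\\ uniform observability in any time, for all material constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order-reduced finite-difference scheme for a clamped-free Mead--Marcus sandwich beam with constant coefficients is considered, with the tip velocity as the only measurement. \"Ozer and Aydin obtained a mesh-uniform observability inequality for three layers, for times $T>6$, and under a smallness condition on the shear coupling. All three restrictions are removed here. For any number of layers and any material constants, the scheme is uniformly observable in every time $T>0$, provided that the mesh size $h$ is below a threshold that depends only on the beam. The observability constant is at least $K^{-1}Te^{-K/T}$, and the order $1/T$ in the exponent is sharp. Moreover, the best discrete constant converges to the best constant of the partial differential equation (PDE) as $h\to0$. On fine meshes the scheme is also uniformly controllable by a tip force, and tip velocity feedback stabilizes it uniformly at every rate below the spectral decay rate of the PDE. No filtering is used.
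\end{abstract}

\section{Introduction}

A sandwich beam is a stack of stiff layers bonded by soft cores, which deform in shear when the beam bends. In the Mead--Marcus theory \cite{MM,Hansen} all layers share one transverse displacement $z$, and the longitudinal and rotational inertia are neglected. For a cantilever of unit length with $m$ cores, whose shear angles form the vector $\phi$, the model is
\begin{equation}\label{pde}
\begin{cases}
\ddot z+z''''-\bB^T\phi'=0,\qquad -\bC\phi''+\bP\phi=-\bB z''', & 0<x<1,\\
z=z'=0,\quad \phi=0, & x=0,\\
z''=0,\quad z'''-\bB^T\phi=0,\quad \phi'=0, & x=1.
\end{cases}
\end{equation}
Here $\bB\in\mathbb R^m$, and $\bC,\bP$ are constant symmetric positive definite $m\times m$ matrices. For three layers ($m=1$) they are numbers $B,C,P$.

The tip velocity $\dot z(1,t)$ observes the energy of \eqref{pde}. Standard finite differences tend to lose such a property as the mesh is refined, because of slow high-frequency waves. Filtering restores it for strings \cite{IZ}, single beams \cite{LZ}, and hinged multi-layer beams \cite{AOW}. Schemes with an averaged mass avoid filtering. They include the mixed finite elements of Castro and Micu \cite{CM} and the order-reduced finite differences of Liu and Guo, who proved uniform stability and observability for a single Euler--Bernoulli beam \cite{LG1,LG2}. More recently, Aydin, Haider and \"Ozer \cite{AHO} treated a fully clamped single beam by discrete multipliers and Haraux's theorem. For the wave equation, Ayd{\i}n \cite{Aydin} characterized the uniformly observable members of a large class of schemes.

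The closest work is that of \"Ozer and Aydin \cite{OA}, who introduced the order-reduced scheme for \eqref{pde}. Their main result \cite[Theorem 5.1]{OA} is the inequality
\begin{equation}\label{old}
\int_0^T|\dot z_{N+1}|^2dt\ge (T-6)E_h\qquad\text{if}\quad m=1,\quad T>6,\quad \frac CP-\frac{h^2}4\ge\frac{5B^2}{2P}.
\end{equation}
Here $h=1/(N+1)$ is the mesh size and $E_h$ is the discrete energy. The last hypothesis forces $B^2/C<2/5$, whereas the beam simulated in \cite{OA} has $B^2/C\approx40$. That paper lists three open problems for this scheme: removing the material condition, shortening the time, and proving uniform controllability and stability for many layers. We know of no later solution of them.

This paper solves the three problems for all sufficiently fine meshes. Let $\mu_h(T)$ and $\mu(T)$ be the best observability constants of the scheme and of the PDE. Theorem \ref{main} shows that for every $m,\bB,\bC,\bP$ there are $h_0,K>0$ such that, for every $T>0$,
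\[
\mu_h(T)\ge K^{-1}Te^{-K/T}\quad(h\le h_0),\qquad\quad \lim_{h\to0}\mu_h(T)=\mu(T)\ge2(T-1).
\]
Thus neither the time nor the limiting constant can be improved. Unlike the mesh restriction in \eqref{old}, our threshold $h_0$ is not explicit. Remark \ref{coarse} shows that some threshold is necessary. Theorem \ref{control} gives the results on controllability and stabilization.

The proof is spectral. We solve the single-layer scheme in closed form, up to a scalar frequency equation, and treat the shear as a nonsymmetric perturbation. The tip values of the normalized modes are unbounded as $h\to0$, but the spectral gaps grow with the product of these values, which compensates for a coupling of any size. Comparing matrix elements with gaps is the idea of local form subordination, as in Mityagin and Siegl \cite{MS}. The estimates for exponential sums follow the classical methods of \cite{SAI,Guichal}. We prove the versions needed here.

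Throughout, $K$ and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\bB,\bC,\bP$, unless stated otherwise. We put $\varepsilon_k=k^{-1}\log(k+1)$, so that $\sum_{l\ge1,\,l\ne k}|k^2-l^2|^{-1}\lesssim\varepsilon_k$. Complex solutions are allowed. This changes no constant, since all systems are real.

\section{Exact Observability of the Multi-layer PDE Model}

Let $V=\{z\in H^2(0,1):z(0)=z'(0)=0\}$. For $z\in V$, let $\phi=\phi[z]\in H^1(0,1)^m$ be the unique solution, with $\phi(0)=0$, of
\begin{equation}\label{shear}
\int_0^1\big(\chi'^T\bC\phi'+\chi^T\bP\phi\big)dx=\int_0^1z''\,\bB^T\chi'\,dx\qquad\text{for all }\chi\in H^1(0,1)^m,\ \chi(0)=0.
\end{equation}
Put
\[
S(z,w)=\int_0^1\bB^T\phi[z]\,w'\,dx,\qquad \mathfrak a(z,w)=\int_0^1z''w''dx+S(z,w).
\]
The weak form of \eqref{pde} is $\int_0^1\ddot zw\,dx+\mathfrak a(z,w)=0$ for all $w\in V$. The next two statements adapt the multiplier argument of \cite[Section 2]{OA} to $m$ cores.

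\begin{lemma}\label{form}
The form $S$ is bounded, symmetric and nonnegative on $V$. For real $z\in V\cap H^3(0,1)$, we have $S(z,xz')\ge\hf S(z,z)$.
\end{lemma}

\begin{proof}
After a linear change of $\phi$, we may assume $\bC=I$, $\bP=\diag(P_i)$ and $\bB=(B_i)$. Let $-u_i''+P_iu_i=z'$ with $u_i(0)=u_i'(1)=0$. Then $\phi_i=B_i(z'-P_iu_i)=-B_iu_i''$ solves \eqref{shear}. If $v_i$ corresponds to $w$ in the same way, then
\[
S(z,w)=\sum_iB_i^2\int_0^1(u_i''v_i''+P_iu_i'v_i')\,dx,
\]
which proves the first assertion. Since $z''=-u_i'''+P_iu_i'$,
\[
S(z,xz')-S(z,z)=\int_0^1x\,\bB^T\phi\,z''dx=\hf\sum_iB_i^2\Big(u_i''(1)^2-\|u_i''\|^2+P_i\|u_i'\|^2\Big)\ge-\hf S(z,z).\qedhere
\]
\end{proof}

Hence $\mathfrak a$ defines a positive self-adjoint operator $\cL$ on $L^2(0,1)$ with compact inverse. Let $(\nu_k^0)^2$ be its eigenvalues in increasing order, with real orthonormal eigenfunctions $f_k^0$. These are smooth and satisfy the boundary conditions in \eqref{pde}. The energy $E=\hf\|\dot z\|^2+\hf\mathfrak a(z,\bar z)$ is conserved. Define
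\[
\mu(T)=\inf\frac1E\int_0^T|\dot z(1,t)|^2dt,
\]
where the infimum is over nonzero finite sums of modes. We show in Section \ref{sec:obs} that the infimum over all finite-energy solutions is the same.

\begin{theorem}\label{pdeobs}
We have $\mu(T)\ge2(T-1)$. Every eigenvalue of $\cL$ is simple, and the signs can be chosen so that $\rho_k^0:=f_k^0(1)>0$.
\end{theorem}

\begin{proof}
Take $z$ real and $w=xz'$. Since $z''(1,t)=0$,
\[
\hf\int_0^T\dot z(1,t)^2dt=\Big[\int_0^1x\dot zz'dx\Big]_0^T+\int_0^T\Big(\hf\|\dot z\|^2+\frac32\|z''\|^2+S(z,xz')\Big)dt.
\]
The last integral is at least $TE$ by Lemma \ref{form}. From $|z'(x)|^2\le x\|z''\|^2$ we get $\|xz'\|\le\hf\|z''\|$, so the bracket is at least $-E$. This proves the inequality. Applied to a single mode, it shows that no eigenfunction vanishes at $x=1$. Therefore each eigenspace has dimension one.
\end{proof}

When $\bB=0$, we write $\omega_k^0,e_k^0,\gamma_k^0$ for $\nu_k^0,f_k^0,\rho_k^0$.

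\section{The Order-reduced Scheme and its Single-layer Spectrum}

Let $N\ge1$, $h=1/(N+1)$ and $x_j=jh$. Write $z_{j+\hf}=(z_j+z_{j+1})/2$ and $\delta z_{j+\hf}=(z_{j+1}-z_j)/h$. The powers of $\delta$ are the usual centered differences. Let $V_h$ be the space of grid functions $(z_j)_{j=-1}^{N+2}$ with $z_{-1}=z_0=0$ and $\delta^2z_{N+1}=0$. It has dimension $N+1$ and carries the inner product $(z,w)_h=h\sum_{j=0}^Nz_{j+\hf}w_{j+\hf}$. For $z(t)\in V_h$, the scheme of \cite{OA} with matrix coefficients is
\begin{equation}\label{scheme}
\begin{cases}
\frac14(\ddot z_{j+1}+2\ddot z_j+\ddot z_{j-1})+\delta^4z_j-\frac1{2h}\bB^T(\phi_{j+1}-\phi_{j-1})=0,&1\le j\le N,\\[2pt]
-\bC\delta^2\phi_j+\frac14\bP(\phi_{j+1}+2\phi_j+\phi_{j-1})=-\bB\,\delta^2p_j,&1\le j\le N,\\[2pt]
\frac h2\ddot z_{N+\hf}-\delta^3z_{N+\hf}+\bB^T\phi_N=g,\qquad \phi_0=0,\quad\phi_{N+1}=\phi_N.
\end{cases}
\end{equation}
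Here $p_j=p_j[z]=(z_{j+1}-z_{j-1})/(2h)$ for $1\le j\le N$. The tip force $g$ is zero except in Section \ref{sec:control}. Two choices of the end values of $p$ occur in \cite{OA}:
\begin{itemize}
\item[(I)] $p_0$ and $p_{N+1}$ are given by the same centered formula;
\item[(II)] $p_0=0$ and $p_{N+1}=p_N$.
\end{itemize}
The scheme is derived there with (I). It is analyzed with (II), which is obtained from (I) by assuming $z_1=0$ and $\delta^2z_N=0$. We impose no such constraints, and our theorems hold for both choices.

As shown below, the second line of \eqref{scheme} determines $\phi=\phi[z]$. Multiply the first line by $hw_j$ and the tip equation by $w_{N+1}$, and sum by parts. The scheme becomes
\begin{equation}\label{weak}
(\ddot z,w)_h+h\sum_{j=0}^N\delta^2z_j\,\delta^2w_j+\beta_h(z,w)=g\,w_{N+1}\qquad\text{for all } w\in V_h,
\end{equation}
where
\begin{equation}\label{beta}
\beta_h(z,w)=h\sum_{j=0}^N\bB^T\phi_{j+\hf}\,\delta w_{j+\hf}=\bB^T\phi_N\,w_{N+1}-h\sum_{j=0}^N\bB^T\delta\phi_{j+\hf}\,w_{j+\hf}.
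\end{equation}
For both choices we use the energy that appears in \eqref{old}, whose shear part is computed with (II):
\[
E_h=\hf\|\dot z\|_h^2+\frac h2\sum_{j=0}^N|\delta^2z_j|^2+\hf S_h(z,\bar z),\qquad S_h(z,w)=h\sum_{j=1}^N\bB^T\phi_j^{\rm II}[z]\,p_j[w].
\]

\begin{lemma}\label{discshear}
For real $z,w\in V_h$, the vector $\phi[z]$ is well defined, $S_h$ is symmetric, and
\[
0\le S_h(z,z)\lesssim\max_{0\le j\le N}|\delta z_{j+\hf}|^2,\qquad
|\beta_h(z,w)|\lesssim\max_{0\le j\le N}|\delta^2z_j|\,\big(\|w\|_h+|w_{N+1}|\big).
\]
\end{lemma}

\begin{proof}
Let $A_h$ be the $N\times N$ matrix of $-\delta^2$ with the boundary conditions of $\phi$. It is symmetric, with spectrum in $(0,4/h^2]$, and the three-point average is $I-h^2A_h/4\ge0$. So the matrix acting on $\phi$ is positive definite. Under (II), the map $p\mapsto\bB^T\phi$ multiplies an eigenvector of $A_h$ with eigenvalue $\lambda$ by
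\[
\lambda\,\bB^T\big(\lambda\bC+(1-h^2\lambda/4)\bP\big)^{-1}\bB\in[0,\bB^T\bC^{-1}\bB].
\]
This proves the assertions on $S_h$.

Under either choice, summation by parts against any $\chi$ with $\chi_0=0$ gives
\begin{multline}\label{discweak}
h\sum_{j=0}^{N-1}\delta\chi_{j+\hf}^T\bC\,\delta\phi_{j+\hf}+\frac h4\sum_{j=1}^N\chi_j^T\bP(\phi_{j+1}+2\phi_j+\phi_{j-1})\\
=h\sum_{j=0}^{N-1}\big(\delta p_{j+\hf}-\delta p_{N+\hf}\big)\bB^T\delta\chi_{j+\hf}.
\end{multline}
Here $\delta p_{j+\hf}=\hf(\delta^2z_j+\delta^2z_{j+1})$, except that under (II) we have $\delta p_{\hf}=\delta^2z_0+\hf\delta^2z_1$ and $\delta p_{N+\hf}=0$. Taking $\chi=\phi$ yields
\begin{equation}\label{H1}
|\phi_N|^2\le h\sum_{j=0}^N|\delta\phi_{j+\hf}|^2\lesssim\max_j|\delta^2z_j|^2.
\end{equation}
The bound on $\beta_h$ follows from the second expression in \eqref{beta}.
\end{proof}

\begin{remark}
Under (II), $\beta_h(z,w)=S_h(z,w)+\hf\bB^T\phi_N(w_{N+1}-w_N)$. Hence $\dot E_h=-\hf\bB^T\phi_N(\dot z_{N+1}-\dot z_N)$ for real solutions with $g=0$. This boundary term is missing from the conservation law in \cite[Lemma 4.3]{OA}, so we do not use that law. Lemma \ref{energy} below replaces it.
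\end{remark}

\begin{lemma}\label{single}
For every $N\ge1$, the eigenvalue problem $h\sum_{j=0}^N\delta^2z_j\delta^2w_j=\omega^2(z,w)_h$ on $V_h$ has simple frequencies $0<\omega_1<\dots<\omega_{N+1}$. It has orthonormal eigenvectors $e_k$ with $\gamma_k:=(e_k)_{N+1}>0$.

For fixed $k$ and $h\to0$, we have $\omega_k\to\omega_k^0$, and $e_k$ consists of the nodal values of a smooth function that converges to $e_k^0$ together with all its derivatives. Moreover, $(\gamma_k^0)^2=4+O(1/k)$.

For small $h$ and all $1\le k,l\le N+1$,
\begin{gather}
\gamma_k\gtrsim1,\qquad\gamma_k^2\ge4-K/k,\qquad\omega_k\asymp k^2\gamma_k,\qquad|\omega_k-\omega_l|\gtrsim\gamma_k\gamma_l|k^2-l^2|,\label{gap}\\
\max_{0\le j\le N}|(\delta^2e_k)_j|\lesssim\omega_k,\qquad\max_{0\le j\le N}|(\delta e_k)_{j+\hf}|\lesssim\omega_k/k,\label{sup}\\
\frac{\gamma_k^2}{\omega_k}+\sum_{l\ne k}\frac{\gamma_l^2}{|\omega_k-\omega_l|}\lesssim\varepsilon_k.\label{sum}
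\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: the frequency equation.} Use the coordinate $y=j+\hf$, so that the tip is at $y=n:=N+\frac32$. For $0<\theta<\pi$ put
\[
s=\sin\frac\theta2,\qquad c=\cos\frac\theta2,\qquad\sinh\frac\kappa2=\frac sc,\qquad\omega=\frac{4s^2}{h^2c}=\frac4{h^2}\Big(\frac1c-c\Big).
\]
Then $\cosh(\kappa/2)=1/c=d\kappa/d\theta$, and so $\kappa\ge\theta$. For real $a,b$ let
\[
F=a\cos\theta y+b\sin\theta y,\quad G=a\cosh\kappa y+\frac bc\sinh\kappa y,\quad F_*=\frac{F'}\theta,\quad G_*=\frac{G'}\kappa.
\]
Let $M$ denote the average of the values at $y\pm\hf$. It multiplies $F,F_*$ by $c$ and $G,G_*$ by $1/c$. Also $h\delta(F,F_*)=2s(F_*,-F)$ and $h\delta(G,G_*)=(2s/c)(G_*,G)$. Hence $z=F-c^2G$ satisfies
\begin{equation}\label{modes}
Mz=c(F-G),\quad\delta z=\frac{2s}h(F_*-cG_*),\quad\delta^2z=-\omega c(F+G),\quad\delta^4z=\omega^2M^2z.
\end{equation}
The last identity is the interior equation. The first two expressions vanish at $y=0$, which means $z_{-1}=z_0=0$.

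The function $v=-8s^3h^{-3}c^{-1}(F_*+cG_*)$ satisfies $Mv=\delta^3z$ and $\delta v=\omega^2Mz$. Thus $v(n)=\delta^3z_{N+\hf}+\frac h2\omega^2z_{N+\hf}$, and the two conditions at the tip are
\begin{equation}\label{tip}
F(n)+G(n)=0,\qquad F_*(n)+cG_*(n)=0.
\end{equation}
Put $X=n\theta$ and $Y=n\kappa\ge X$. The determinant of this linear system for $(a,b)$ is
\[
(\cos X+\cosh Y)^2-(\sin X+c^{-1}\sinh Y)(c\sinh Y-\sin X).
\]
After division by $2\cosh Y$, its vanishing reads
\begin{equation}\label{freq}
\cos X+\frac{s^2}{2c}\tanh Y\sin X+\frac1{\cosh Y}=0.
\end{equation}
Let $1\le k\le N+1$. The left side has sign $(-1)^k$ at $X=k\pi$. It has sign $(-1)^{k-1}$ at $X=(k-\frac23)\pi$, because $\cosh Y>2$ there when $k\ge2$. So there is a root
\begin{equation}\label{roots}
n\theta_k=X_k\in\big((k-\tfrac23)\pi,\,k\pi\big).
\end{equation}

Take a nonzero solution $(a,b)$ of \eqref{tip} at this root. Then $a\ne0$, because $\sin X+c^{-1}\sinh Y>0$. The identities $F^2+F_*^2=a^2+b^2$ and $G^2-G_*^2=a^2-b^2/c^2$, together with \eqref{tip}, give
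\[
|F(n)|=|G(n)|=|a|,\qquad|z_{N+1}|=(1+c^2)|a|\ne0.
\]
Since $\omega$ increases with $\theta$, we have found $N+1$ distinct frequencies, hence all of them.

For fixed $k$ and $h\to0$, we have $c\to1$ and $Y/X\to1$. Equation \eqref{freq} tends to the classical cantilever equation $1+\cos X\cosh X=0$, whose only root in $((k-1)\pi,k\pi]$ is $(\omega_k^0)^{1/2}$. So $X_k$ converges to this root, and $b/a$ converges by the first equation in \eqref{tip}. Substituting $y=x/h+\hf$ in $F-c^2G$ proves the convergence statements.

\emph{Step 2: normalization.} Let $r^2=a^2+b^2$. On $[0,n]$,
\[
G(y)=\frac{G(0)\sinh\kappa(n-y)+G(n)\sinh\kappa y}{\sinh Y}.
\]
Since $Y\ge k\pi/3$, this gives $|G(y)|\le r(e^{-\kappa y}+e^{-\kappa(n-y)})$ and $|G_*|\lesssim r$. From $G(n)=ae^{-Y}+(a+b/c)\sinh Y$ we get $|ca+b|\le2r/\sinh Y$, and hence $(1+c^2)a^2=r^2(1+O(1/k))$.

The eigenvalue equation and \eqref{modes} give
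\[
2\|z\|_h^2=\|z\|_h^2+\frac h{\omega^2}\sum_{j=0}^{N+1}|\delta^2z_j|^2=hc^2\sum_{j=1}^{2n}\big(F(j/2)-(-1)^jG(j/2)\big)^2.
\]
Summing geometric series, $\sum_jF(j/2)^2=nr^2+O(r^2/s)$ and $\sum_j|G(j/2)|\lesssim r/\theta$. Since $ns\asymp n\theta\asymp k$ and $hn=1+h/2$, we obtain $2\|z\|_h^2=c^2r^2(1+O(1/k))$. Write $c_k=\cos(\theta_k/2)$. For the normalized mode it follows that
\begin{equation}\label{gamma}
\gamma_k^2=2(1+c_k^{-2})\big(1+O(1/k)\big),\qquad\gamma_k\asymp r\asymp1/c_k,
\end{equation}
whenever $k$ exceeds an absolute constant. For the remaining $k$ and small $h$, \eqref{gamma} holds by Step 1. Letting $h\to0$ gives the assertion on $\gamma_k^0$.

\emph{Step 3: the estimates.} The first three statements of \eqref{gap}, and \eqref{sup}, follow from \eqref{modes}, \eqref{gamma} and $s\asymp kh$. For $l<k$, \eqref{roots} gives $\theta_k\pm\theta_l\ge\pi(k\pm l)/(3n)$. Hence
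\[
\omega_k-\omega_l\ge\frac{4(c_l-c_k)}{h^2c_kc_l}=\frac8{h^2c_kc_l}\sin\frac{\theta_k+\theta_l}4\sin\frac{\theta_k-\theta_l}4\gtrsim\gamma_k\gamma_l(k^2-l^2).
\]
In \eqref{sum}, a term with $l<k$ is $\lesssim(k^2-l^2)^{-1}$, because $\gamma_l\lesssim\gamma_k$. For $l>k$,
\[
\frac{\gamma_l^2}{\omega_l-\omega_k}=\frac{\gamma_l^2}{\omega_l}+\frac{\gamma_l^2\,\omega_k}{\omega_l(\omega_l-\omega_k)}\lesssim\frac{\gamma_l}{l^2}+\frac1{l^2-k^2}.
\]
Finally $c_l\ge1-l/n$, so
\[
\sum_{l=k}^{N+1}\frac{\gamma_l}{l^2}\lesssim\sum_{l=k}^{N+1}\Big(\frac1{l^2}+\frac1{l(n-l)}\Big)\lesssim\frac1k+\frac{\log n}n\lesssim\varepsilon_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{entries}
Let $\beta_{lk}=\beta_h(e_k,e_l)$. For small $h$,
\[
|\beta_{lk}|\lesssim\gamma_l\omega_k,\qquad|S_h(e_k,e_l)|\lesssim\frac{\omega_k\omega_l}{kl}.
\]
For fixed $k,l$, both $\beta_{lk}$ and $S_h(e_k,e_l)$ tend to $S(e_k^0,e_l^0)$ as $h\to0$.
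\end{lemma}

\begin{proof}
The bounds follow from Lemma \ref{discshear}, \eqref{sup} and the Cauchy--Schwarz inequality for $S_h$.

Fix $k$ and let $z=e_k$. By \eqref{H1}, the piecewise linear interpolants of $\phi[z]$ are bounded in $H^1$. The step functions with values $\delta p_{j+\hf}-\delta p_{N+\hf}$ are bounded. They converge pointwise in $(0,1)$ to $(e_k^0)''$, because $(e_k^0)''(1)=0$. Insert the nodal values of a smooth $\chi$ with $\chi(0)=0$ in \eqref{discweak}. Every weak limit point of the interpolants then solves \eqref{shear} with $z=e_k^0$. So the interpolants converge uniformly to $\phi[e_k^0]$, under either (I) or (II). The sums that define $\beta_h(e_k,e_l)$ and $S_h(e_k,e_l)$ now converge as Riemann sums.
\end{proof}

\section{The Coupled Spectrum and Near-conservation of the Energy}

Write $z=\sum u_ke_k$, $\Omega=\diag(\omega_k)$, $\beta=(\beta_{lk})$ and $\gamma=(\gamma_k)$. Then \eqref{weak} becomes
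\begin{equation}\label{matrix}
\ddot u+\cL_hu=g\gamma,\qquad\cL_h=\Omega^2+\beta,\qquad z_{N+1}=\gamma^Tu.
\end{equation}
The matrix $\cL_h$ is real, but in general not symmetric.

\begin{lemma}\label{coupled}
For small $h$, the matrix $\cL_h$ has simple positive eigenvalues $\nu_1^2<\dots<\nu_{N+1}^2$. There is a real matrix $U$, whose columns are corresponding unit eigenvectors, such that the following hold for $\rho=U^T\gamma$, $\tilde\rho=U^{-1}\gamma$ and $W=\Omega U\diag(\nu_k^{-1})$.
\begin{itemize}
\item[(a)] For fixed $k,l$ and $h\to0$, we have $\nu_k\to\nu_k^0$, $U_{lk}\to\int_0^1f_k^0e_l^0dx$, and $\rho_k,\tilde\rho_k\to\rho_k^0$.
\item[(b)] $\nu_k\asymp\omega_k$, $|\nu_k-\nu_l|\gtrsim|\omega_k-\omega_l|$, and $\rho_k\asymp\tilde\rho_k\asymp\gamma_k$. Both $\rho_k$ and $\tilde\rho_k$ are of the form $\gamma_k(1+O(\varepsilon_k))$.
\item[(c)] $|(U-I)_{lk}|+|(W-I)_{lk}|\lesssim(k+l)^{-1}(1+|k-l|)^{-1}$.
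\end{itemize}
\end{lemma}

\begin{proof}
Below, $k_0$ is a sufficiently large integer independent of $h$, and $N>k_0$.

\emph{Step 1: high modes.} Let $0\le\vartheta\le1$ and $(\Omega^2+\vartheta\beta)u=\lambda u$ with $u\ne0$. Put $|u|_*=\sum_l\omega_l|u_l|$. By Lemma \ref{entries},
\begin{equation}\label{row}
|\lambda-\omega_l^2|\,|u_l|\lesssim\gamma_l|u|_*.
\end{equation}
Let $\tau_k=\hf(\omega_k+\omega_{k+1})$, $\tau_{N+1}=\infty$, and $\Gamma_k=\{\tau_{k-1}^2\le\re\lambda\le\tau_k^2\}$. Suppose that $\lambda\in\Gamma_k$ and $l\ne k$, or that $\re\lambda\le\tau_k^2$ and $l>k$. Then $|\lambda-\omega_l^2|\ge\frac14|\omega_k^2-\omega_l^2|$, and so
\begin{equation}\label{off}
(\omega_k+\omega_l)|u_l|\lesssim\frac{\gamma_l\,|u|_*}{|\omega_k-\omega_l|}\lesssim\frac{|u|_*}{|k^2-l^2|}.
\end{equation}
For $k\ge k_0$, the sum of $\omega_l|u_l|$ over these $l$ is at most $K\varepsilon_k|u|_*\le\hf|u|_*$.

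If $\lambda\in\Gamma_k$ and $k\ge k_0$, we conclude that $|u|_*\le2\omega_k|u_k|$. Now \eqref{row} with $l=k$, and \eqref{gap}, give
\begin{equation}\label{shift}
\big|\sqrt{\re\lambda}-\omega_k\big|\le K\gamma_k\le\tfrac14\min_{l\ne k}|\omega_k-\omega_l|.
\end{equation}
So no eigenvalue meets a line $\re\lambda=\tau_k^2$ with $k_0\le k\le N$ while $\vartheta$ goes from $0$ to $1$. Each $\Gamma_k$ with $k>k_0$ therefore contains exactly one eigenvalue $\nu_k^2$ of $\cL_h$, counted with multiplicity. It is real because $\cL_h$ is real.

Normalize its eigenvector by $u_k=1$. By \eqref{off}, \eqref{shift} and \eqref{sum},
\[
|u|=1+O(k^{-2}),\qquad\nu_k/\omega_k=1+O(k^{-2}),\qquad\gamma^Tu=\gamma_k+O(\varepsilon_k)>0.
\]
Take $u/|u|$ as the $k$th column of $U$. These estimates and \eqref{off} give (c) and the formula for $\rho_k$ when $k>k_0$.

Next let $\cL_h^Tv=\nu_k^2v$ with $v\ne0$. Lemma \ref{entries} gives $|v_l|\lesssim|\omega_k-\omega_l|^{-1}\sum_j\gamma_j|v_j|$ for $l\ne k$. Hence $\sum_{l\ne k}\gamma_l|v_l|\lesssim\varepsilon_k\sum_j\gamma_j|v_j|$. Since $k_0$ is large, we can normalize $v_k=1$, and then
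\[
v^T\gamma=\gamma_k(1+O(\varepsilon_k)),\qquad|v_l|\lesssim|k^2-l^2|^{-1},\qquad v^Tu=1+O(k^{-2}).
\]
Thus $\tilde\rho_k=|u|\,v^T\gamma/v^Tu=\gamma_k(1+O(\varepsilon_k))$.

\emph{Step 2: bounds for the low modes.} The other $k_0$ eigenvalues of $\cL_h$ satisfy $\re\lambda<\tau_{k_0}^2$. Apply \eqref{off} with $k=k_0$ and $l>k_0$. We get
\[
|u|_*\le2\sum_{l\le k_0}\omega_l|u_l|\lesssim|u|,\qquad\omega_l|u_l|\lesssim l^{-2}|u|\quad\text{for all }l.
\]
Using \eqref{row} at an index $l\le k_0$ that maximizes $\omega_l|u_l|$, we also get $|\lambda|\lesssim1$.

\emph{Step 3: convergence.} Put $D=\diag(k\omega_k)$, $H_h=D\Omega^{-2}\beta D^{-1}$ and $Q_h(\lambda)=I+H_h-\lambda\Omega^{-2}$. Then
\[
\cL_h-\lambda=\Omega^2D^{-1}Q_h(\lambda)D,\qquad|(H_h)_{lk}|=\frac{l\,|\beta_{lk}|}{k\,\omega_k\omega_l}\lesssim\frac1{kl}.
\]
Extend $H_h$, $\Omega^{-2}$ and the vectors $D^{-1}\gamma$, $D\Omega^{-2}\gamma$ by zero to $\ell^2$. The $l$th entries of both vectors are $O(1/l)$. By Lemmas \ref{single} and \ref{entries} and dominated convergence, all four objects converge in norm. Their limits, marked by the index $0$, are formed in the same way from $\omega_k^0$, $\gamma_k^0$ and $S(e_k^0,e_l^0)$.

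Let $Z\subset V$ consist of the functions $z=\sum u_ke_k^0$ with $D_0u\in\ell^2$. For these,
\begin{equation}\label{ident}
\big(Q_0(\lambda)D_0u\big)_l=\frac l{\omega_l^0}\Big(\mathfrak a(z,e_l^0)-\lambda\int_0^1ze_l^0dx\Big).
\end{equation}
Since $\mathfrak a$ is coercive, $I+H_0$ is injective. It is then invertible, because $H_0$ is compact. Hence $R_h=(I+H_h)^{-1}\Omega^{-2}$, which is $D\cL_h^{-1}D^{-1}$ extended by zero, converges in norm to the compact operator $R_0$. By \eqref{ident}, $R_0$ represents the restriction of $\cL^{-1}$ to $Z$.

Each $f_k^0$ belongs to $Z$. Indeed, its coefficients satisfy $((\omega_l^0)^2-(\nu_k^0)^2)u_l=-S(f_k^0,e_l^0)$. One integration by parts shows that the right side is bounded in $l$, and $\omega_l^0\asymp l^2$. So the nonzero eigenvalues of $R_0$ are exactly the numbers $(\nu_k^0)^{-2}$. They are algebraically simple, by Theorem \ref{pdeobs} and the self-adjointness of $\cL$.

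Under norm convergence, resolvents converge uniformly on compact subsets of the limiting resolvent set, so Riesz projections converge. Take any disc whose boundary avoids the spectrum of $\cL$. For small $h$, the eigenvalues of $\cL_h$ in this disc are simple, correspond one-to-one to those of $\cL$, and converge to them. By conjugation symmetry they are real. By Step 2 this covers the $k_0$ low eigenvalues. Hence the whole spectrum is simple and positive, and $\nu_k\to\nu_k^0$ for every $k$.

Suitably normalized eigenvectors $Du$ converge in $\ell^2$. So do $u$ and $\gamma^Tu=(D^{-1}\gamma)^TDu$. Choosing the signs so that $\rho_k>0$, we obtain the limits of $U_{lk}$ and $\rho_k$ in (a). Finally,
\[
\sum_k\frac{\rho_k\tilde\rho_k}{\nu_k^2-\lambda}=\gamma^T(\cL_h-\lambda)^{-1}\gamma=(D^{-1}\gamma)^TQ_h(\lambda)^{-1}D\Omega^{-2}\gamma
\]
converges locally uniformly off the spectrum of $\cL$. By \eqref{ident}, its limit is $z(1)$, where $\mathfrak a(z,w)-\lambda\int_0^1zw\,dx=w(1)$ for all $w\in V$. This value equals $\sum_k(\rho_k^0)^2/((\nu_k^0)^2-\lambda)$. Comparing residues gives $\rho_k\tilde\rho_k\to(\rho_k^0)^2$, which completes (a).

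\emph{Step 4: conclusion.} For $k\le k_0$, part (c) follows from Step 2, and the size estimates in (b) follow from (a). The gap estimate follows from \eqref{shift} if $k,l>k_0$, and from (a) if $k,l\le k_0$. If $l\le k_0<k$, then $\nu_k-\nu_l\ge\nu_k-\tau_{k_0}\ge\frac14(\omega_k-\omega_{k_0})\gtrsim\omega_k$.
\end{proof}

Put $u=Uq$ and $a_{\pm k}=\hf(\dot q_k\pm i\nu_kq_k)$. On the index set $\mathcal I_h=\{\pm1,\dots,\pm(N+1)\}$, extend $\nu_k$ as an odd sequence and $\rho_k,\tilde\rho_k$ as even sequences. Then \eqref{matrix} becomes
\begin{equation}\label{modal}
\dot a_k=i\nu_ka_k+\tfrac12\tilde\rho_k\,g,\qquad\dot z_{N+1}=\sum_{k\in\mathcal I_h}\rho_ka_k.
\end{equation}
By \eqref{gap} and Lemma \ref{coupled}(b),
\begin{equation}\label{quad}
|\nu_k-\nu_l|\gtrsim|k-l|\,(|k|+|l|)\ge(k-l)^2\qquad(k,l\in\mathcal I_h).
\end{equation}
The PDE has the same modal form, with frequencies $\nu_k^0$, with $\rho_k=\tilde\rho_k=\rho_k^0$, and with $E=\sum|a_k|^2$. Letting $h\to0$ shows that \eqref{quad} holds for the $\nu_k^0$. For $k\ge1$ it also gives $\nu_k^0\asymp k^2$ and $(\rho_k^0)^2=4+O(\varepsilon_k)$.

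\begin{lemma}\label{energy}
As $h\to0$, we have $E_h=(1+o(1))\sum_{k\in\mathcal I_h}|a_k|^2$, uniformly over all states. In particular, if $g=0$, then $E_h(t)=(1+o(1))E_h(0)$, uniformly in $t$ and in the initial data.
\end{lemma}

\begin{proof}
Let $\mathcal S_{lk}=S_h(e_k,e_l)/(\omega_k\omega_l)$ and $\hat q=(\nu_kq_k)$. Then
\[
2E_h=\dot q^*\,U^TU\,\dot q+\hat q^*\,W^T(I+\mathcal S)W\,\hat q,\qquad2\sum|a_k|^2=|\dot q|^2+|\hat q|^2.
\]
By Lemmas \ref{entries} and \ref{coupled}, the entries of $U-I$, $W-I$ and $\mathcal S$ converge, and they are dominated by a fixed square-summable array. After extension by zero, these matrices converge in the Hilbert--Schmidt norm. So $U^TU$ and $W^T(I+\mathcal S)W$ converge in norm. Their limits have the entries $\int_0^1f_k^0f_l^0dx$ and $\mathfrak a(f_k^0,f_l^0)/(\nu_k^0\nu_l^0)$, respectively. Both limits are the identity.
\end{proof}

\section{Uniform Observability in Arbitrary Time as $h\to0$}\label{sec:obs}

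We need the following estimate, which is of the type proved in \cite{SAI}.

\begin{lemma}\label{window}
Let $\mathcal I\subset\mathbb Z$ be finite, and let the real numbers $\nu_k$ satisfy $|\nu_k-\nu_l|\ge\sigma(k-l)^2$ on $\mathcal I$, with $\sigma>0$. There is $K=K(\sigma)$ such that, for all $T>0$ and all coefficients $d_k$,
\[
\int_0^T\Big|\sum_{k\in\mathcal I}d_ke^{i\nu_kt}\Big|^2dt\ge K^{-1}Te^{-K/T}\sum_{k\in\mathcal I}|d_k|^2.
\]
\end{lemma}

\begin{proof}
The inequality is invariant under translation of the time interval. It suffices to treat $T\le1$, since for larger $T$ one can add the estimates on $\lfloor T\rfloor$ unit intervals.

The polynomial $\Pi_k(y)=\prod_{l\ne k}(y-\nu_l)/(\nu_k-\nu_l)$ satisfies
\[
|\Pi_k(\nu_k+y)|\le\prod_{j\ge1}\Big(1+\frac{|y|}{\sigma j^2}\Big)^2\le e^{2\pi\sqrt{|y|/\sigma}}.
\]
Put $A=1+2\pi/\sqrt\sigma$, $t_j=eA^2/j^2$ and $J=\lceil2eA^2/T\rceil$, so that $\sum_{j>J}t_j\le T/2$. The function $\eta(y)=\prod_{j>J}\sin(t_jy)/(t_jy)$ is the Fourier transform of a probability measure on $[-T/2,T/2]$. For real $y$, each factor with $j\le A\sqrt{|y|}$ has modulus at most $1/e$. Therefore $|\eta(y)|\le e^{J+1-A\sqrt{|y|}}$.

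Thus $\Phi_k(y)=\Pi_k(y)\eta(y-\nu_k)$ has the form $\int\psi_k(t)e^{iyt}dt$, with $\psi_k$ smooth and supported in $[-T/2,T/2]$. It equals $1$ at $\nu_k$, vanishes at the other $\nu_l$, and satisfies $|\Phi_k(y)|\le e^{J+1}e^{-\sqrt{|y-\nu_k|}}$. Since the $\nu_k$ are $\sigma$-separated, $\sum_ke^{-\sqrt{|y-\nu_k|}}\le K$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|\sum\bar d_k\psi_k\|_{L^2}^2\le Ke^{2J}\sum|d_k|^2$. The lemma now follows by applying Cauchy--Schwarz to
\[
\sum_k|d_k|^2=\int_{-T/2}^{T/2}\Big(\sum_ld_le^{i\nu_lt}\Big)\Big(\sum_k\bar d_k\psi_k(t)\Big)dt.\qedhere
\]
\end{proof}

Let $\mu_h(T)$ be the largest constant such that every solution of \eqref{scheme} with $g=0$ satisfies
\[
\int_0^T|\dot z_{N+1}(t)|^2dt\ge\mu_h(T)\,E_h(0).
\]
We can now state the main result.

\begin{theorem}\label{main}
Let $m\ge1$ and $\bB\in\mathbb R^m$, and let $\bC,\bP$ be symmetric positive definite. Consider \eqref{scheme} with either (I) or (II). There are $h_0,K>0$, depending only on $\bB,\bC,\bP$, such that the following hold.
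\begin{itemize}
\item[(i)] $\mu_h(T)\ge K^{-1}Te^{-K/T}$ for all $T>0$ and all $h\le h_0$.
\item[(ii)] $\lim_{h\to0}\mu_h(T)=\mu(T)$ for every $T>0$. Moreover, for any $T_1>0$ and $0<\epsilon<1$ there is $h_1>0$ such that $\mu_h(T)\ge(1-\epsilon)\mu(T)$ for all $T\ge T_1$ and all $h\le h_1$.
\item[(iii)] $\mu(T)\le KTe^{-1/(KT)}$ for all $T>0$. Hence the order $1/T$ of the exponent in (i) is optimal as $T\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
For a direct comparison with \eqref{old}, combine (ii), Theorem \ref{pdeobs} and Lemma \ref{energy}. For any beam, any $0<\epsilon<1$ and all sufficiently small $h$,
\[
\int_0^T|\dot z_{N+1}|^2dt\ge(2-\epsilon)(T-1)\sup_tE_h(t)\qquad\text{for all }T\ge1.
\]
\end{remark}

\begin{remark}\label{coarse}
The restriction on $h$ cannot be dropped from Theorem \ref{main}. Take (I) with $m=N=1$, $B=6$, $C=\hf$, $P=4$, and let $z_2\equiv0$. Then $z_3=-z_1$, and the shear equation gives $B\phi_1=\frac{144}5z_1$. The other two equations are
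\[
\tfrac12\ddot z_1+80z_1-\tfrac{144}5z_1=0,\qquad\tfrac18\ddot z_1-16z_1+\tfrac{144}5z_1=0.
\]
Both reduce to $\ddot z_1=-\frac{512}5z_1$. So there is a vibration that the sensor does not detect.

Such examples are exceptional. For fixed $N,\bC,\bP$, the expression $\det\cL_h\cdot\det[\gamma,\cL_h^T\gamma,\dots,(\cL_h^T)^N\gamma]$ is a polynomial in $\bB$. It is nonzero at $\bB=0$ by Lemma \ref{single}. Wherever it is nonzero, $\gamma^T\dot u\equiv0$ in \eqref{matrix} with $g=0$ forces $u\equiv0$. Together with (i), this shows that for almost every $\bB$ one has $\inf_{N\ge1}\mu_h(T)>0$ for all $T>0$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{modal}, $\dot z_{N+1}=\sum d_ke^{i\nu_kt}$ with $d_k=\rho_ka_k(0)$. Since $\rho_k\gtrsim1$, part (i) follows from \eqref{quad} and Lemmas \ref{window} and \ref{energy}.

For (ii), let $\psi(y)=\int_0^1e^{iyt}dt$. Then $|y\psi(y)|\le2$ and $|y\psi'(y)|\le2$. Consider the normalized Gram matrices on $\mathcal I_h$,
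\[
G_h(T)=\big(\psi(T(\nu_k-\nu_l))\big),\qquad G_0(T)=\big(\psi(T(\nu_k^0-\nu_l^0))\big).
\]
Their diagonals agree. For $k\ne l$ and $T\ge T_1$, their entries differ by at most
\[
\min\Big\{2\Big|\log\frac{\nu_k-\nu_l}{\nu_k^0-\nu_l^0}\Big|,\ \frac K{T_1|k-l|(|k|+|l|)}\Big\}.
\]
The first bound tends to zero for fixed $k,l$, and the second is square-summable. Hence $\|G_h(T)-G_0(T)\|\to0$ uniformly in $T\ge T_1$. By Lemma \ref{window}, $G_0(T)\ge K^{-1}e^{-K/T_1}I$. Therefore
\begin{equation}\label{compare}
\int_0^T\Big|\sum_{k\in\mathcal I_h}d_ke^{i\nu_kt}\Big|^2dt=(1+o(1))\int_0^T\Big|\sum_{k\in\mathcal I_h}d_ke^{i\nu_k^0t}\Big|^2dt,
\end{equation}
uniformly in $(d_k)$ and in $T\ge T_1$.

The same square-summable bound shows that the infinite Gram matrix of the PDE is bounded. Since $(\rho_k^0)$ is bounded, the observation extends continuously to all finite-energy solutions. So $\mu(T)$ is the best constant for these solutions as well.

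By the definition of $\mu(T)$, the integral on the right of \eqref{compare} is at least
\[
\mu(T)\sum_{k\in\mathcal I_h}\Big(\frac{\rho_k}{\rho_k^0}\Big)^2|a_k(0)|^2.
\]
For each fixed $k$, the ratio $\rho_k/\rho_k^0$ tends to $1$. For all $k\ge1$ we have $\rho_k^2\ge4-K\varepsilon_k$ and $(\rho_k^0)^2\le4+K\varepsilon_k$. Hence $\min_k\rho_k/\rho_k^0\to1$. Together with Lemma \ref{energy}, this proves the lower bound in (ii).

For the upper bound, fix $T$ and a nonzero finitely supported sequence $(a_k(0))$. By Lemmas \ref{coupled}(a) and \ref{energy}, the discrete quotient of observation and energy converges to the corresponding quotient for the PDE. Taking the infimum over such sequences gives $\limsup_{h\to0}\mu_h(T)\le\mu(T)$.

For (iii), choose $K_1$ with $\nu_{l+1}^0\le K_1l^2$ for all $l\ge1$, and let $J=\lfloor1/(eK_1T)\rfloor$. Let $\sum_{k=1}^{J+1}d_ke^{i\nu_k^0t}$ be the divided difference of $\nu\mapsto e^{i\nu t}$ at $\nu_1^0,\dots,\nu_{J+1}^0$. Its modulus is at most $t^J/J!$, and
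\[
|d_1|^{-1}=\prod_{l=1}^J(\nu_{l+1}^0-\nu_1^0)\le K_1^J(J!)^2.
\]
It is the tip velocity of a solution with $E\ge|d_1/\rho_1^0|^2$. Consequently,
\[
\mu(T)\le(\rho_1^0)^2\,T\,(K_1T)^{2J}(J!)^2\le(\rho_1^0)^2\,Te^{-2J}.\qedhere
\]
\end{proof}

\section{Uniform Controllability and Stabilization by a Tip Force}\label{sec:control}

For $\xi>0$, the feedback $g=-\xi\dot z_{N+1}$ discretizes the boundary condition $z'''(1,t)-\bB^T\phi(1,t)=\xi\dot z(1,t)$. The resulting closed-loop PDE has a dissipative generator $\cA_0$ on $V\times L^2(0,1)$. Its inverse is compact and is given by $\cA_0^{-1}(w_1,w_2)=(z,w_1)$, where
\begin{equation}\label{inverse}
\mathfrak a(z,w)=-\int_0^1w_2w\,dx-\xi w_1(1)w(1)\qquad\text{for all }w\in V.
\end{equation}
Let $-\alpha_\xi$ be the supremum of the real parts of the eigenvalues of $\cA_0$.

Uniform decay does not follow from Theorem \ref{main} by the usual argument of \cite{AT}, which needs uniform upper bounds on the output. Indeed, \eqref{roots} and \eqref{gamma} give $\rho_{N+1}^2\asymp h^{-2}$. A similar loss occurs for the wave equation \cite[Theorem 3.2]{Aydin}. We use \eqref{sum} instead.

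\begin{theorem}\label{control}
Under the hypotheses of Theorem \ref{main}, the following hold.
\begin{itemize}
\item[(i)] For $h\le h_0$ and $T>0$, every state of \eqref{scheme} can be driven to rest at time $T$ by a force with $\int_0^T|g|^2dt\le KT^{-1}e^{K/T}E_h(0)$.
\item[(ii)] For every $\xi>0$ we have $0<\alpha_\xi\le2\xi$. If $0<\alpha<\alpha_\xi$, there are $K_\alpha,h_\alpha>0$ such that all solutions of \eqref{scheme} with $g=-\xi\dot z_{N+1}$ satisfy
\[
E_h(t)\le K_\alpha e^{-2\alpha t}E_h(0)\qquad(t\ge0,\ h\le h_\alpha).
\]
No such estimate holds for $\alpha>\alpha_\xi$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{modal}, part (i) is the moment problem $\int_0^Tge^{-i\nu_kt}dt=-2a_k(0)/\tilde\rho_k$, $k\in\mathcal I_h$. Lemma \ref{window} bounds the inverse of its Gram matrix. Since $\tilde\rho_k\gtrsim1$, Lemma \ref{energy} shows that the solution of least norm satisfies the stated bound. This solution is real for real data.

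In the proof of (ii), constants may also depend on $\xi$ and $\alpha$. Replace $a_k$ by $(\rho_k/\tilde\rho_k)^{1/2}a_k$, and put $b_k=(\rho_k\tilde\rho_k)^{1/2}$ and $\Lambda=\diag(i\nu_k)$. Then $|a|^2\asymp E_h$, and the closed loop is
\[
\dot a=\cA_ha,\qquad\cA_h=\Lambda-\tfrac\xi2bb^T.
\]
In particular, $e^{t\cA_h}$ is a contraction.

\emph{Step 1: high frequencies.} Let $0<\alpha<2\xi$ and $\re\lambda\ge-\alpha$. Let $\nu_k$ be a frequency nearest to $\im\lambda$. If $|\im\lambda|\ge R$, with $R$ large and $h$ small, then $|k|$ is as large as we wish. For $l\ne k$ we then have $|\lambda-i\nu_l|\ge\hf|\nu_k-\nu_l|\ge1$. By \eqref{sum} and Lemma \ref{coupled}(b),
\begin{equation}\label{small}
\sum_{l\in\mathcal I_h,\ l\ne k}\frac{b_l^2}{|\lambda-i\nu_l|}\lesssim\varepsilon_{|k|}.
\end{equation}
Let $(\lambda-\cA_h)a=w$, $y=b^Ta$ and $\Sigma=\sum_{l\ne k}b_l^2/(\lambda-i\nu_l)$. The equations are
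\[
(\lambda-i\nu_l)a_l=w_l-\tfrac\xi2b_ly.
\]
Those with $l\ne k$ give $(1+\frac\xi2\Sigma)y=b_ka_k+O(|w|)$. Substituting this into the $k$th equation,
\[
\Big(\lambda-i\nu_k+\frac{\xi b_k^2}{2+\xi\Sigma}\Big)a_k=O(b_k|w|).
\]
Since $b_k^2\ge4-K\varepsilon_{|k|}$, the real part of the bracket is at least $b_k^2(\frac\xi2-\frac\alpha4-K\varepsilon_{|k|})\gtrsim b_k^2$. So $|b_ka_k|\lesssim|w|$, then $|y|\lesssim|w|$, and finally $|a|\lesssim|w|$. Thus the resolvents of $\cA_h$ are uniformly bounded on $\{\re\lambda\ge-\alpha,\ |\im\lambda|\ge R\}$.

\emph{Step 2: the rate of the PDE.} By Fatou's lemma, \eqref{small} also holds with $\nu_l^0$ and $b_l=\rho_l^0$. The computation of Step 1 with $w=0$ and $\alpha=\xi$ then shows that $\cA_0$ has only finitely many eigenvalues with $\re\lambda\ge-\xi$. An eigenfunction with $\re\lambda=0$ would vanish at the tip, by the energy identity, and would be an eigenfunction of $\cL$. This contradicts Theorem \ref{pdeobs}. Hence $\alpha_\xi>0$.

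Every zero of $\Delta(\lambda)=1+\frac\xi2\sum_{l\ne0}(\rho_l^0)^2/(\lambda-i\nu_l^0)$ is an eigenvalue of $\cA_0$, with displacement $\sum_{l\ge1}\rho_l^0f_l^0/(\lambda^2+(\nu_l^0)^2)$. By \eqref{small}, $\zeta\Delta(i\nu_k^0+\zeta)\to\zeta+2\xi$ locally uniformly as $k\to\infty$. Hurwitz's theorem gives eigenvalues $i\nu_k^0-2\xi+o(1)$. Hence $\alpha_\xi\le2\xi$.

\emph{Step 3: bounded frequencies.} Since $b^T\Lambda^{-1}b=0$,
\[
\cA_h^{-1}=\Lambda^{-1}+\tfrac\xi2(\Lambda^{-1}b)(\Lambda^{-1}b)^T.
\]
By \eqref{inverse}, $\cA_0^{-1}$ has the same expression in the modal coordinates of the PDE. Since $b_l/|\nu_l|\lesssim l^{-2}$, dominated convergence shows that $\cA_h^{-1}$, extended by zero, tends to $\cA_0^{-1}$ in norm. So every eigenvalue of $\cA_0$ is a limit of eigenvalues of $\cA_h$. This excludes $\alpha>\alpha_\xi$.

Now let $0<\alpha<\alpha_\xi$. For small $h$, the resolvents $(\lambda-\cA_h)^{-1}=\cA_h^{-1}(\lambda\cA_h^{-1}-I)^{-1}$ are uniformly bounded on the compact set $\{-\alpha\le\re\lambda\le1,\ |\im\lambda|\le R\}$. They are bounded for $\re\lambda\ge1$ by dissipativity. With Step 1, they are uniformly bounded on $\re\lambda\ge-\alpha$.

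The Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{EN} states that a $C_0$-semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on the open right half-plane. Apply it to the orthogonal direct sum of the semigroups $e^{t(\cA_h+\alpha)}$ over all $h\le h_\alpha$. This gives $\|e^{t\cA_h}\|\lesssim e^{-\alpha t}$, uniformly in $h$.
\end{proof}

\section{Conclusions and Open Problems}

On fine meshes, one tip velocity sensor observes the order-reduced Mead--Marcus cantilever in any time, whatever the number of layers and the strength of the coupling. As $h\to0$, the scheme recovers the best observability constant of the PDE and the spectral decay rate of its closed loop.

Two questions remain. The threshold $h_0$ comes from a convergence argument, and an explicit bound in terms of $\bB,\bC,\bP$ would be useful in design. Also, Lemma \ref{single} relies on constant coefficients and a uniform mesh. Treating variable coefficients or graded meshes would require another proof of the weighted gap estimate in \eqref{gap}.

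\end{document}
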